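# History Length Versus Precision in Encrypted Input-Output History Feedback Control Under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encrypted dynamic controller can run indefinitely if it computes its input from the last $L$ samples of its signals. This paper determines how much precision a longer history saves when a stable continuous-time loop is sampled with a small period $h$. Consider a single-input plant and a minimal controller of order $p$ whose reference feedthrough is not a multiple of $1/2$. For $L\ge p$, the coarsest data quantization that keeps the worst-case error below a small $\varepsilon$ without overflow is $\varepsilon\,\mathrm e^{-\Psi}$, up to a fixed power of $2+\Psi$, where
$$\Psi=L\log\cosh\frac{p\log(1/h)}{L}.$$
The lower bound covers every gain, and an explicit gain attains it. A history of order $\log^2(1/h)$ is thus necessary and sufficient for data quantization independent of $h$, whereas the known Moore–Penrose gain needs a power of $1/h$. For fixed $\varepsilon$, this history lowers the plaintext modulus from $h^{-2p+o(1)}$ at $L=p$ to $O(\log^2(1/h))$. The least modulus is $\mathrm e^{(2+o(1))\Psi}$ when $L\le1.82\,p\log(1/h)$. For multi-input plants with a generic feedthrough, the bounds match when the observability indices of the controller are equal.

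## I. Introduction

Encrypted control lets an untrusted server evaluate a control law on homomorphically encrypted data [1], [2]. Dynamic controllers are difficult to encrypt because recursive multiplications accumulate scale factors and noise. Teranishi, Sadamoto, and Kogiso [3] removed the recursion with the *input-output history feedback controller* (IOHFC), which multiplies a constant gain by past references, outputs, and re-encrypted inputs.

Lee et al. [4] gave a related design with sufficient conditions on the quantization steps and the plaintext modulus. Other methods convert the state matrix to integers, by re-encryption [5], [6] or by increasing the order [7], [8]. A recent comparison is given in [9].

### A. Problem of choosing the history length

An IOHFC of length $L$ takes $L+1$ homomorphic multiplications per step. Accordingly, [3] and [4] use the controller order as the length, although the construction in [3] allows any larger one.

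A short history has a cost of its own. Under fast sampling, consecutive samples are nearly equal, and recovering the controller state from them amplifies rounding errors. The quantization must then be refined and the plaintext modulus enlarged. One might expect the remedy to be a history that spans a time constant of the loop, that is, about $1/h$ samples.

The error bounds in [3], [4] concern a given gain and do not settle this question. We are not aware of an earlier bound on the best precision over all gains of a given length.

### B. Contribution

This study shows that about $\log^2(1/h)$ samples suffice, and it finds the trade-off for shorter histories. The results concern a minimal controller in a stable loop, with small $h$ and $\varepsilon$.

- Theorem 1 constructs a gain whose required precision is governed by $L\log\cosh(H/L)$, with $H$ proportional to $\log(1/h)$.
- Theorem 2 is a converse for every gain and for the actual rounding errors, under a generic condition on the reference feedthrough. It matches Theorem 1 in the data precision when the observability indices are equal, which includes all single-input plants.
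- Corollary 2 shows, under the same condition, that the gain of [3] needs a length polynomial in $1/h$ to reach a fixed data precision.
- Theorem 3 drops the feedthrough condition. Even with exact data, a fixed gain precision requires $L\log(2L)\gtrsim\log^2(1/h)$.

Several ideas are borrowed. Adding cancelling poles and zeros to reduce roundoff is classical in filter design [10], [11]. Tsai and Fam [10] found a limit of about 6 dB per added pair, which is the initial slope of our trade-off. Chebyshev-type filters whose length is quadratic in their order occur in sigma-delta modulation [12]. Our extremal polynomials are those of Geronimus [13], and Lemma 3 follows from the Schur algorithm as used in nonlinear Fourier analysis [14]. Theorem 3 uses the determinant method for algebraic numbers close to one [15], [16].

### C. Outline

Section II states the model. Section III constructs the gain, and Section IV gives the lower bounds. Section V evaluates an example, and Section VI lists what remains open. The main proofs are in the Appendix.

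## II. Preliminaries

### A. Notation

Logarithms are natural, and $\Lambda:=\log(1/h)$. The maximum norm of a vector and the induced matrix norm are written $|\cdot|$. Let $\mathbb Z_T:=\mathbb Z\cap(-T/2,T/2]$, let $[\cdot]_T$ be reduction to this set, and let $\mathcal Q_\Delta$ round each entry to the nearest multiple of $\Delta$.

The variable $\lambda$ is the one-step delay. For a matrix power series $\Theta=\sum_t\Theta_t\lambda^t$, the peak-to-peak gain is $\|\Theta\|_1:=\max_i\sum_{t,j}|(\Theta_t)_{ij}|$. It dominates $\|\Theta\|_\infty:=\sup_{|\lambda|\le1}|\Theta(\lambda)|$. The mean over the unit circle is $\langle\cdot\rangle$. Define
$$\Psi_L(H):=L\log\cosh(H/L).$$
This is close to $H-L\log2$ for $L\ll H$ and to $H^2/(2L)$ for $L\gg H$.

All statements are for $h\le h_0$ and $\varepsilon\le\varepsilon_0$. These thresholds, and the constants in $O(\cdot)$ and $\lesssim$, depend only on the family of loops below. They do not depend on $h$, $\varepsilon$, $L$, or the design.

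### B. Sampled control system

The plant and the original controller are
$$x_{t+1}=A_px_t+B_p(u_t+w_t),\qquad y_t=C_px_t+v_t,\tag{1}$$
$$z_{t+1}=Az_t+By_t+Er_t,\qquad u_t=Cz_t+Dy_t+Fr_t,\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $r\in\mathbb R^q$, $z\in\mathbb R^p$, and $p\ge1$. Initial states and histories are zero. The exogenous signal is $\xi=(r,v,w)$, and $(u^\circ,y^\circ)$ is the response of (1), (2) to it.

**Assumption 1.** The matrices $C_p,C,D,F$ are fixed, and as $h\to0$,
$$h^{-1}(A_p-I,\;B_p,\;A-I,\;B,\;E)\to(\hat A_p,\hat B_p,\hat A,\hat B,\hat E).$$
The limiting continuous-time closed loop has a Hurwitz matrix, and $(\hat A,[\hat B\ \hat E],C)$ is minimal.

Both zero-order-hold and Euler discretizations have this form. Let $\nu$ be the observability index of $(\hat A,C)$, and put $\kappa:=p/m$. Then $\kappa\le\nu\le p$. The equality $\kappa=\nu$ holds exactly when all $m$ observability indices are equal. Examples are $m=1$ and decentralized PI control.

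### C. Encrypted IOHFC

Let $d_t$ stack $r_{t-L},\dots,r_t$, then $y_{t-L},\dots,y_t$, and then $u_{t-L},\dots,u_{t-1}$. A *design of length $L$* consists of

- a data sensitivity $\Delta_d>0$,
- a gain sensitivity $\Delta_K$ such that $1/\Delta_K$ is a positive integer,
- an arbitrary gain $\bar K$ with entries in $\Delta_K\mathbb Z$, and
- a plaintext modulus $T$.

With correct decryption, the architecture of [3] applies the input
$$u_t=\Delta_K\Delta_d\left[\frac{\bar K\bar d_t}{\Delta_K\Delta_d}\right]_T,\qquad\bar d_t:=\mathcal Q_{\Delta_d}(d_t).\tag{3}$$

**Definition 1.** A design is *$\varepsilon$-accurate* if the following hold for all $t$ whenever $\sup_t|\xi_t|\le1$. The integer vector inside the brackets in (3) lies in $\mathbb Z_T^m$, so there is no overflow, and $|u_t-u_t^\circ|,|y_t-y_t^\circ|\le\varepsilon$. Over all $\varepsilon$-accurate designs of length $L$, let $\Delta_d^\star$ be the supremum of $\Delta_d$ and $T^\star$ the minimum of $T$.

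Write $\bar r,\bar y,\bar u$ for the rounded signals and $e:=\bar u-u$ for the re-encryption error. Gains correspond bijectively to triples $(a,b,c)$ of polynomial matrices of degree at most $L$ with $a(0)=I$, through $\bar K\bar d=(I-a)\bar u+b\bar y+c\bar r$. Let $P(\lambda):=\lambda C_p(I-\lambda A_p)^{-1}B_p$. Without overflow,
$$a\bar u=b\bar y+c\bar r+e,\qquad\bar y=P(\bar u+\bar w)+\bar v,\tag{4}$$
where $\bar w:=w-e$ and $\bar v:=v+\bar y-y$. The signal $\bar\xi:=(\bar r,\bar v,\bar w)$ stays within $\Delta_d/2$ of $\xi$.

## III. IOHFC With a Long History

This section starts from a short representation of (2) and multiplies it by a scalar polynomial. Put $\rho:=1-h$. The first lemma locates the factor that amplifies rounding errors.

**Lemma 1.** Under Assumption 1, the controller (2) has a representation $(a^\circ,b^\circ,c^\circ)$ of degree at most $\nu$, with $a^\circ(0)=I$, such that the loop formed by (1) and
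$$a^\circ u=b^\circ y+c^\circ r+(1-\rho\lambda)^\nu\eta\tag{5}$$
has peak-to-peak gain $O(1)$ from $(\xi,\eta)$ to $(u,y)$.

*Proof.* See Appendix B. ∎

For any scalar polynomial $\phi$ with $\phi(0)=1$, the triple $\phi\cdot(a^\circ,b^\circ,c^\circ)$ represents the same controller. The error $e$ then enters (5) as $\eta=e/\psi$, where
$$\psi:=\phi\,(1-\rho\lambda)^\nu.$$
For $\phi=1$, its amplification at $\lambda=1$ is $h^{-\nu}$. We therefore want $\phi$ to be very large near $\lambda=1$ without being small elsewhere.

Given $L\ge\nu$, set
$$H=\nu\Lambda,\quad J=\lceil L/H\rceil,\quad\sigma=2\nu+2,\quad k=L-\nu+1-\sigma(J-1),$$
and put $\beta=H/k$ and $\varrho=1-1/J$. Define
$$U=\begin{bmatrix}\cosh\beta&\lambda\sinh\beta\\ \sinh\beta&\lambda\cosh\beta\end{bmatrix},\qquad f=(U^k)_{11},\qquad\phi=\frac{f}{f(0)}\Bigl(\sum_{j=0}^{J-1}(\varrho\lambda)^j\Bigr)^{\sigma}.\tag{6}$$
The polynomial $f$ supplies the peak at $\lambda=1$. The last factor smooths its edge, which controls the peak-to-peak gain.

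**Lemma 2.** The polynomial (6) has degree at most $L-\nu$. With $\Psi=\Psi_L(\nu\Lambda)$,
$$\log\|1/\psi\|_1\le\Psi+O(\log(2+\Psi)).$$

*Proof.* See Appendix C. ∎

Let $K$ be the gain corresponding to $\phi\cdot(a^\circ,b^\circ,c^\circ)$.

**Theorem 1.** Suppose Assumption 1 holds and $L\ge\nu$, and put $\Psi=\Psi_L(\nu\Lambda)$. There are a constant $T_0$ and a number $G\le(2+\Psi)^{O(1)}\mathrm e^{\Psi}$ such that the design with $\bar K=\mathcal Q_{\Delta_K}(K)$ is $\varepsilon$-accurate whenever
$$\Delta_d\le\frac{\varepsilon}{G},\qquad\Delta_K\le\frac{\varepsilon}{GL},\qquad T\ge\frac{T_0}{\Delta_K\Delta_d}.$$
In particular, $\log T^\star\le2\Psi+\log(L/\varepsilon^2)+O(\log(2+\Psi))$.

*Proof.* See Appendix D. ∎

For $L=\lceil\Lambda^2\rceil$, the quantity $\Psi$ is bounded. Then $\Delta_d$ can be of order $\varepsilon$, and $T=O(\Lambda^2/\varepsilon^2)$ suffices. The protocol of [3] is unchanged, and its multiplicative depth is still one.

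**Remark 1.** The entries of $\bar K/\Delta_K$ may be far larger than $T$. They can be stored modulo $T$ because, as usual in modular arithmetic, only the final sum in (3) has to fit. The construction thus relies on exact plaintext arithmetic, such as that of the BFV scheme used in [3]. No claim is made for approximate arithmetic.

## IV. Limits on Precision and Plaintext Modulus

This section considers arbitrary designs. Their gains need not come from an exact representation of (2).

### A. Converse bound

The function $\Psi_L$ arises from the following extremal problem, which the matrix in (6) solves exactly.

**Lemma 3.** If a scalar polynomial $g$ has degree less than $k$ and $\|g\|_\infty=\sinh X$, then
$$\tfrac12\langle\log(1+|g|^2)\rangle\ge\Psi_k(X).$$
Equality holds for $g=(U^k)_{21}$ with $\beta=X/k$.

*Proof.* See Appendix E. ∎

To bound the effect of actual rounding errors, we need a bounded reference to be able to steer their signs.

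**Assumption 2.** Every point of $\mathbb R^m$ is at distance less than $1/4$ from $F\mathbb Z^q+\mathbb Z^m$ in the maximum norm.

By Kronecker's theorem, this holds for almost every $F$. For $m=1$, it says that some entry of $F$ is not a multiple of $1/2$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $L\ge1$. Put $\Psi=\Psi_L(\kappa\Lambda)$ and $\tau=\min\{1/2,\tanh(\kappa\Lambda/L)\}$. Every $\varepsilon$-accurate design of length $L$ satisfies
$$\log(\varepsilon/\Delta_d)\ge\Psi-O(\log(2+\Psi)),\tag{7}$$
$$\log(\varepsilon T)\ge\frac{\Psi}{1-\tau}-O(\log(2+\Psi)),\tag{8}$$
$$\Delta_d\lesssim\varepsilon\,(hL)^\kappa\,(1+|\bar K|).\tag{9}$$

*Proof.* See Appendices F–H. ∎

Combining the two theorems gives the trade-off.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $L\ge\nu$.

1. For fixed $\varepsilon$ and $L=L(h)$, the sensitivity $\Delta_d^\star$ stays bounded away from zero as $h\to0$ if and only if $\liminf L/\Lambda^2>0$.
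2. If $\kappa=\nu$ and $\Psi=\Psi_L(\nu\Lambda)$, then
$$\log(\varepsilon/\Delta_d^\star)=\Psi+O(\log(2+\Psi)).$$
3. If, in addition, $L\le2\nu\Lambda/\log3$, then
$$\log T^\star=2\Psi+O(\log(\Lambda/\varepsilon)).$$

*Proof.* Item 2 follows from Theorem 1 and (7). So does item 1, because (11) below shows that $\Psi_L(\kappa\Lambda)$ and $\Psi_L(\nu\Lambda)$ are each bounded exactly when $\Lambda^2/L$ is. In item 3, the condition on $L$ gives $\tau=1/2$, and Theorem 1 and (8) apply. ∎

In particular, when $\kappa=\nu$ and $\varepsilon$ is fixed, the usual choice $L=p$ has $T^\star=h^{-2\nu+o(1)}$.

### B. Moore–Penrose gain

Inequality (9) shows that the large entries in Remark 1 cannot be avoided. The construction in [3] instead minimizes the norm of the block that multiplies past inputs.

**Corollary 2.** Suppose Assumptions 1 and 2 hold. Let $\bar K$ be obtained by rounding the Moore–Penrose gain of [3] with $L\ge p$. If the design is $\varepsilon$-accurate, then
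$$\Delta_d\lesssim\varepsilon\,h^\kappa L^{\kappa+1/2}.$$
Hence $\Delta_d\gtrsim\varepsilon$ requires $L\gtrsim h^{-2\kappa/(2\kappa+1)}$.

*Proof.* See Appendix H. ∎

### C. Gain quantization alone

The next theorem concerns a controller that receives unrounded data. It shows that the scale $\Lambda^2$ persists, up to a logarithm, without re-encryption errors and without Assumption 2.

**Theorem 3.** Suppose Assumption 1 holds and $L\ge1$. Let $\bar K$ have entries in $\Delta_K\mathbb Z$, where $1/\Delta_K$ is a positive integer. Suppose $u_t=\bar Kd_t$ stabilizes (1) and gives $\sup_t|u_t-u_t^\circ|\le\varepsilon$ whenever $\sup_t|\xi_t|\le1$. Then
$$\Delta_K\lesssim2^L(hL)^\kappa,\qquad1+\log\frac1{\Delta_K}\gtrsim\min\Bigl\{\Lambda,\frac{\Lambda^2}{L\log(2L)}\Bigr\}.$$

*Proof.* See Appendix I. ∎

## V. Numerical Example

Consider a scalar PI controller with $h=10^{-4}$, so that $\nu=1$ and $a^\circ=1-\lambda$. We compare the frequency peak $\|1/\psi\|_\infty$ of the amplification for three multipliers. The values come from closed formulas rather than from a simulation.

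| Representation | Length | $\Vert1/\psi\Vert_\infty$ |
|---|---|---|
| Shortest, $\phi=1$ | 1 | $10^4$ |
| Moore–Penrose gain [3] | 32 | greater than $606$ |
| $\phi=f/f(0)$ with $k=32$ | 32 | less than $15$ |

The Moore–Penrose gain averages the past inputs, so $a=1-L^{-1}\sum_{j=1}^L\lambda^j$. Thus $\phi(1)=(L+1)/2$ and $1/\psi(1)=2/(33h)>606$.

The last row uses (6) without the smoothing factor. Here $\beta=\Lambda/32\approx0.2878$ and $f(0)=\cosh^{32}\beta<3.7$. It remains to check that $|f\,(1-\rho\lambda)|\ge1/4$ at every $\lambda=\mathrm e^{i\theta}$, using the formulas of Appendix C.

- For $|\theta|\le1/k$, this is shown there.
- If $|\theta|\ge1/k$ and $\cosh\beta\cos(\theta/2)\ge1$, then $|f|\ge|(U^k)_{21}|\ge k\sinh\beta$. The product exceeds $0.29$.
- Otherwise, $|f|\ge1$ and $|1-\rho\lambda|\ge2\sqrt\rho\tanh\beta>0.5$.

## VI. Conclusion

Under Assumptions 1 and 2 and equal observability indices, the function $L\log\cosh(\nu\log(1/h)/L)$ gives the optimal data precision of an encrypted IOHFC at every length $L\ge\nu$. Twice this function gives the logarithm of the optimal modulus, to leading order, up to $L=2\nu\log(1/h)/\log3$.

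Three gaps remain. For longer histories, the coefficient of $\Psi$ in the bounds on the modulus is between $1/(1-\tau)$ and $2$. For unequal indices, the lower bound involves $p/m$ and the upper bound involves $\nu$. Finally, Theorem 3 differs from Theorem 1 by logarithmic terms. Designs that deliberately let the final sum in (3) overflow are outside this analysis.

## Appendix

### A. Properties of $\Psi_L$

The function $\Psi_L(H)$ is convex in $H$ with derivative $\tanh(H/L)$, and $\Psi_{mL}(mH)=m\Psi_L(H)$. For $H>0$ and $L\ge1$,
$$0\le-\partial_L\Psi_L(H)\le\min\{1,(H/L)^2\},\tag{10}$$
$$0.4\min\{H,H^2/L\}\le\Psi_L(H)\le\min\{H,H^2/L\},\tag{11}$$
$$\tanh(H/L)\log(2L)\lesssim\log(2+\Psi_L(H)).\tag{12}$$

To see these, put $s=H/L$. The middle term of (10) is $s\tanh s-\log\cosh s$. It vanishes at zero, has derivative $s/\cosh^2s$, and tends to $\log2$. Inequality (11) follows from $s^2/2-s^4/12\le\log\cosh s\le\min\{s,s^2/2\}$ and convexity.

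For $L\le H$, (12) follows directly from (11). For $L>H$, use $\tanh s\le s$ and
$$s\log L=s\log(H^2/L)+2s\log(1/s)\le\log(1+H^2/L)+1.$$

### B. Proof of Lemma 1

Put $A_h=(A-I)/h$ and $\delta=(1-\lambda)/(h\lambda)$. The transfer matrix of (2) is
$$\Phi=[D\ F]+C(\delta I-A_h)^{-1}h^{-1}[B\ E].$$

*Case $p=m\nu$.* The matrix $\mathcal O_h$ with block rows $C,CA_h,\dots,CA_h^{\nu-1}$ is square and has a bounded inverse. Hence there are matrices $M_j$ with $M_\nu=I$ and $\sum_{j=0}^\nu M_jCA_h^j=0$. For $M(\delta)=\sum_jM_j\delta^j$,
$$M(\delta)C(\delta I-A_h)^{-1}=\sum_{j=1}^{\nu}\sum_{i=0}^{j-1}\delta^{j-1-i}M_jCA_h^i.\tag{13}$$
Therefore $a^\circ:=(h\lambda)^\nu M(\delta)$ and $[b^\circ\ c^\circ]:=a^\circ\Phi$ are polynomials in $\lambda$ of degree at most $\nu$, and $a^\circ(0)=I$.

Let $N_h$ be the last block column of $\mathcal O_h^{-1}$. Then $CA_h^iN_h$ is zero for $i<\nu-1$ and is $I$ for $i=\nu-1$. By (13), $M(\delta)^{-1}=C(\delta I-A_h)^{-1}N_h$. Since $1-\rho\lambda=h\lambda(\delta+1)$,
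$$(1-\rho\lambda)^\nu(a^\circ)^{-1}=(\delta+1)^\nu M(\delta)^{-1}=I+C(\delta I-A_h)^{-1}(A_h+I)^\nu N_h.$$
Thus (5) is the controller (2) with $\eta$ added to its output and $h(A_h+I)^\nu N_h\eta$ added to its state update.

The closed-loop matrix is $A_{\rm cl}=I+h(\hat A_{\rm cl}+o(1))$, with $\hat A_{\rm cl}$ Hurwitz. A quadratic Lyapunov function for $\hat A_{\rm cl}$ gives $\sum_t|A_{\rm cl}^t|\lesssim1/h$. All input matrices are $O(h)$, and all output and feedthrough matrices are $O(1)$. The claim follows. Controllability was not used.

*Case $p<m\nu$.* Take a left coprime fraction of $C(sI-\hat A)^{-1}$ with a row-reduced denominator. Its row degrees are the observability indices $\nu_i\le\nu$, and its determinant is proportional to $\det(sI-\hat A)$ [17]. Multiply row $i$ by $(s+1)^{\nu-\nu_i}$. The result $\hat M(s)$ has degree $\nu$ and an invertible leading coefficient.

The solutions of $\hat M(d/dt)u=0$ form an $m\nu$-dimensional space with coordinates $u(0),\dots,u^{(\nu-1)}(0)$. The functions $C\mathrm e^{\hat At}z$ form a $p$-dimensional subspace invariant under differentiation. In an adapted basis, differentiation and evaluation at zero are represented by
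$$\begin{bmatrix}\hat A&A'\\0&A''\end{bmatrix},\qquad[C\ \ C'],$$
where every eigenvalue of $A''$ is $-1$.

Augment $A_h$ and $C$ by these fixed blocks, and augment $B$ and $E$ by zero rows. This preserves $\Phi$ and the Hurwitz property of the limiting loop. The first case now applies. ∎

### C. Proof of Lemma 2

*Parameters.* If $J=1$, then $k=L-\nu+1\ge L/\nu$. If $J>1$, then $L>H$ and $k\ge L-(\nu+\sigma)L/H\ge L/2$ for small $h$. In both cases,
$$L/(2\nu)\le k\le L,\qquad1/J\le\beta,\qquad J-1\le2\nu/\beta.$$
Since $\deg f\le k-1$, we have $\deg\phi\le L-\nu$.

Put $Y=k\beta^2=H^2/k$. By (11), $Y\lesssim\Psi+\Psi^2$. Moreover, $f(0)=\cosh^k\beta$, so (10) gives
$$\log f(0)=\Psi_k(H)\le\Psi+(L-k)\min\{1,\beta^2\}\le\Psi+O(1).\tag{14}$$

*Size of $f$.* Let $(f_j,g_j)$ be the first column of $U^j$. Then
$$|f_{j+1}|^2-|g_{j+1}|^2=|f_j|^2-|\lambda g_j|^2.$$
Hence $|f|^2\ge1+|g_k|^2$ on the closed disc, with equality on the circle.

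Write $\lambda=\mathrm e^{i\theta}$ with $|\theta|\le\pi$. The coefficients of $f$ are nonnegative, and $f(1)=\cosh H\ge h^{-\nu}/2$. For $|\theta|\le1/k$, it follows that $\operatorname{Re}f\ge f(1)\cos1\ge h^{-\nu}/4$. Also, $|1-\rho\lambda|^2=h^2+4\rho\sin^2(\theta/2)$.

Consequently $R:=1/(f\,(1-\rho\lambda)^\nu)$ satisfies $|R|\le4$ for $|\theta|\le1/k$, and $|R|\lesssim|\theta|^{-\nu}$ for all $\theta$. Spijker's lemma [18] states that a rational function of degree $d$ without poles on the unit circle has total variation there at most $2\pi d$ times its maximum modulus. Therefore
$$|R|\lesssim k^\nu,\qquad\int_{-\pi}^{\pi}|R'|\,d\theta\lesssim k^{\nu+1}.\tag{15}$$

*Derivative away from the peak.* The matrix $\lambda^{-1/2}U$ has determinant one and trace $2\cos\vartheta$, where $\cos\vartheta=\cosh\beta\cos(\theta/2)$ and $\vartheta$ may be imaginary. By the Cayley–Hamilton theorem, both off-diagonal entries of $U^j$ have modulus $\sinh\beta\,|\sin j\vartheta/\sin\vartheta|$.

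For $|\theta|\ge2\pi\beta$, we have $\sin(|\theta|/2)\ge2\tanh\beta$, and so
$$\sin^2\vartheta=\cosh^2\beta\,\bigl(\sin^2(\theta/2)-\tanh^2\beta\bigr)\gtrsim\theta^2\cosh^2\beta.$$
In this range $\vartheta$ is real, and the off-diagonal entries are $O(\beta/|\theta|)$. Since $U'=U\operatorname{diag}(0,\lambda^{-1})$,
$$|f'|=\Bigl|\sum_{j=0}^{k-1}(U^{k-j})_{12}(U^j)_{21}\Bigr|\lesssim Y/\theta^2.$$
Hence $|R'|\lesssim(1+Y)|\theta|^{-\nu-2}$ for $|\theta|\ge2\pi\beta$.

*Peak-to-peak gain.* Let $V=(1-\varrho\lambda)^\sigma R$, and note that $|1-\varrho\lambda|\le|\theta|+\beta$. For $|\theta|\ge2\pi\beta$, the preceding bounds give $|V'|\lesssim1+Y$. By (15), the integral of $|V'|$ over the rest of the circle is $O(\beta^\sigma k^{\nu+1})=O(Y^{\nu+1})$.

Hardy's inequality [19] gives $\|V\|_1\le|V(0)|+\frac12\int_{-\pi}^\pi|V'|\,d\theta$ for functions analytic on the closed disc. Thus $\|V\|_1\lesssim(1+Y)^{\nu+1}$. Finally,
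$$1/\psi=f(0)\,V\,\bigl(1-(\varrho\lambda)^J\bigr)^{-\sigma},\qquad\varrho^J\le1/\mathrm e.$$
The lemma follows from (14) and the bound on $Y$. ∎

### D. Proof of Theorem 1

First omit the reduction modulo $T$. Write $\bar K=K+\tilde K$, so that $|\tilde K|\lesssim L\Delta_K$. By (4), the pair $(\bar u,\bar y)$ is the response of the loop in Lemma 1 to $\bar\xi$ and
$$\eta=(e+\tilde K\bar d)/\psi.$$

Let $\mathcal E_t$ be the largest deviation of $(\bar u,\bar y)$ from $(u^\circ,y^\circ)$ up to time $t$. It is finite, and $|\bar d_j|\lesssim1+\mathcal E_t$ for $j\le t$. Since $\|1/\psi\|_1\ge1$, Lemma 1 gives
$$\mathcal E_t\lesssim\|1/\psi\|_1\bigl(\Delta_d+L\Delta_K(1+\mathcal E_t)\bigr).$$

Take $G$ to be a sufficiently large constant times $\|1/\psi\|_1$. Lemma 2 gives the stated bound on $G$. Then $\mathcal E_t\le\varepsilon(1+\mathcal E_t)/4$, so $\mathcal E_t\le\varepsilon/2$. The errors in $u$ and $y$ are at most $\varepsilon/2+\Delta_d/2\le\varepsilon$.

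In particular, $|u_t|\lesssim1$. For a suitable constant $T_0$, the reduction in (3) is therefore never active. Choosing $\Delta_d=\varepsilon/G$ and $1/\Delta_K=\lceil GL/\varepsilon\rceil$ yields the bound on $T^\star$. ∎

### E. Proof of Lemma 3

By the Fejér–Riesz theorem, there is a polynomial $f$ of degree less than $k$, without zeros in the closed disc, such that $|f|^2-|g|^2=1$ on the circle. The left-hand side of the lemma equals $\log|f(0)|$.

We show by induction that every such pair admits $\beta_1,\dots,\beta_k\ge0$ with
$$|f(0)|=\prod_j\cosh\beta_j,\qquad|f|+|g|\le\exp\sum_j\beta_j\quad\text{on the circle}.$$
For $k=1$, write $|g|=\sinh\beta_1$.

For $k>1$, the maximum principle gives $|g/f|<1$ on the disc. Multiply $g$ by a unimodular constant so that $g(0)/f(0)=\tanh\beta_k\ge0$, and define polynomials $f_1,g_1$ by
$$f_1=f\cosh\beta_k-g\sinh\beta_k,\qquad\lambda g_1=g\cosh\beta_k-f\sinh\beta_k.$$
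Then $f_1$ has no zeros in the closed disc, $f_1(0)=f(0)/\cosh\beta_k$, and $|f_1|^2-|g_1|^2=1$ on the circle.

Clearly $\deg g_1<k-1$. The Fourier coefficient of order $k-1$ in the last identity shows that $\deg f_1<k-1$ as well. Inverting the transformation gives $|f|+|g|\le\mathrm e^{\beta_k}(|f_1|+|g_1|)$, which completes the induction.

At a maximum point of $|g|$, we have $|f|+|g|=\mathrm e^X$. Thus $\sum_j\beta_j\ge X$, and convexity gives $\sum_j\log\cosh\beta_j\ge k\log\cosh(X/k)$.

For $g=(U^k)_{21}$, the coefficients are nonnegative, so $\|g\|_\infty=g(1)=\sinh k\beta$. By Appendix C, we may take $f=(U^k)_{11}$, for which $f(0)=\cosh^k\beta$. This gives equality. ∎

### F. Steering the re-encryption error

Let $(a,b,c)$ correspond to $\bar K$. Define
$$\Xi=a-bP,\qquad\Gamma=[\Gamma_r\ \Gamma_v\ \Gamma_w]=\Xi^{-1}[c\ \ b\ \ bP].$$
These are well-defined power series because $\Xi(0)=I$. By (4), $\bar u=\Gamma\bar\xi+\Xi^{-1}e$. Write $u^\circ=\Gamma^\circ\xi$. Lemma 1 gives $\|\Gamma^\circ\|_1\lesssim1$.

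**Lemma 4.** Under Assumptions 1 and 2, every $\varepsilon$-accurate design satisfies
$$\Delta_d\lesssim\varepsilon,\qquad T\gtrsim\frac1{\Delta_K\Delta_d},\qquad\|\Gamma-\Gamma^\circ\|_1\lesssim\varepsilon,\qquad\|\Xi^{-1}\|_1\lesssim\frac{\varepsilon}{\Delta_d}.$$

*Proof.* With $v_0=0$, we have $u_0=c(0)\bar r_0$ and $u_0^\circ=Fr_0$. Assumption 2 implies that $F$ has a nonzero column. Let $r_0$ be the corresponding coordinate vector times $\min\{1,\Delta_d/3\}$. Then $\bar r_0=0$, so accuracy gives $\Delta_d\lesssim\varepsilon$ for small $\varepsilon$.

Next, let $r_0$ be any coordinate vector times a number in $\Delta_d\mathbb Z\cap[1/2,1]$. This gives $|c(0)-F|\lesssim\varepsilon$. For a nonzero column it also gives $|u_0|\gtrsim1$, and hence the bound on $T$.

By compactness of the torus, Assumption 2 holds with a fixed finite subset $\mathcal S$ of $\mathbb Z^q$ and with a positive margin. Since $c(0)$ is close to $F$, there is a constant $\mu>0$ such that every point of $\mathbb R^m$ is within $1/4-\mu$ of $c(0)\mathcal S+\mathbb Z^m$.

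Now fix any past, and prescribe a sign for every component of $\bar\xi_t$ and $e_t$. Choose the components of $v_t$ and $w_t$ to be $\pm1/2$ with their prescribed signs. Let $r_t=r_t'+\Delta_dj$, where $r_t'$ is the rounding of the vector with prescribed components $\pm1/2$, and $j\in\mathcal S$. For small $\varepsilon$, we have $|\xi_t|\le1$. Moreover, every component of $\bar\xi_t$ has its prescribed sign and modulus at least $1/4$.

The vector $u_t/\Delta_d$ equals $c(0)j$ plus a term independent of $j$. Let $\varsigma\in\{\pm1\}^m$ be the signs prescribed for $e_t$. Choose $j$ so that $u_t/\Delta_d+\varsigma/4$ is within $1/4-\mu$ of $\mathbb Z^m$. Then $\varsigma_i(e_t)_i\ge\mu\Delta_d$ for every $i$.

Finally, accuracy bounds the right-hand side of
$$(\Gamma-\Gamma^\circ)\bar\xi+\Xi^{-1}e=(u-u^\circ)+e+\Gamma^\circ(\xi-\bar\xi)$$
by $O(\varepsilon)$. Fix a row and a terminal time, and prescribe the signs so that all terms of the convolution on the left are nonnegative. Letting the terminal time increase gives the last two bounds. ∎

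### G. Approximation forces a large peak

In this subsection, Assumption 1 holds and $\bar K$ is any gain with entries in $\Delta_K\mathbb Z$ such that
$$\|\Xi^{-1}\|_1<\infty,\qquad\|\Gamma-\Gamma^\circ\|_1\lesssim\varepsilon.\tag{16}$$
The rational function $\det\Xi^{-1}$ is analytic on the closed disc and equals one at zero. Jensen's formula therefore gives
$$\langle\log|\det\Xi|\rangle\le0.\tag{17}$$

Let $\Pi$ be the vector of $m\times m$ minors of $[a\ b\ c]$. Let $\omega$ be the corresponding vector for
$$\Xi^{-1}[a\ b\ c]=[I+\Gamma_w\ \ \Gamma_v\ \ \Gamma_r].$$
Index their components so that $\Pi_0=\det a$. Then
$$\deg\Pi\le mL,\qquad\omega=\Pi\det\Xi^{-1},\qquad\|\omega\|_\infty\lesssim1.\tag{18}$$

At $\lambda=1-hs$, the variable $\delta$ tends to $s$ uniformly on $[0,1]$. Since the limiting loop is Hurwitz, (16) gives
$$\sup_{0\le s\le1}|\omega(1-hs)-\hat\omega(s)|\le O(\varepsilon)+o(1),\tag{19}$$
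where the $o(1)$ term does not depend on the design. Here $\hat\omega$ is the vector of maximal minors of $\hat S[I\ \ \hat\Phi]$, where $\hat S$ is the limiting input sensitivity and $\hat\Phi$ is the limiting controller.

We have $\hat\omega_0=\det\hat S\not\equiv0$. The other ratios $\hat\omega_i/\hat\omega_0$ are, up to sign, all the minors of $\hat\Phi$. Their least common denominator has degree equal to the McMillan degree [17], which is $p$.

Write $\Pi=(1-\lambda)^j\tilde\Pi$ with $\tilde\Pi(1)\ne0$. Because $1/\Delta_K$ is an integer, both $\Delta_K^{-m}\Pi$ and $\Delta_K^{-m}\tilde\Pi$ have integer coefficients. In particular,
$$|\tilde\Pi(1)|\ge\Delta_K^m.\tag{20}$$

**Lemma 5.** For $Z=\Pi$ and for $Z=\tilde\Pi$,
$$\sup_{0\le s\le1}|Z(1-hs)|\lesssim(hL)^p\|Z\|_\infty.$$

*Proof.* Write $x\wedge y$ for the vector with components $x_iy_l-x_ly_i$, and write $\|\cdot\|_*$ for the supremum over $s\in[0,1]$.

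No nonzero polynomial vector $Q$ of degree less than $p$ satisfies $Q\wedge\hat\omega\equiv0$. Otherwise $Q_0\not\equiv0$, and $Q_0$ would be a common denominator of all minors of $\hat\Phi$. By compactness, $\|Q\|_*\lesssim\|Q\wedge\hat\omega\|_*$ for all polynomial vectors of degree less than $p$.

Let $Q$ be the Taylor polynomial of degree less than $p$ of $s\mapsto Z(1-hs)$ at zero. By Bernstein's inequality, the remainder on $[0,1]$ is at most $\mathcal R:=(hmL)^p\|Z\|_\infty$. By (18), $Z\wedge\omega=0$. Thus (19) gives
$$\|Q\|_*\lesssim\|Q\wedge\hat\omega\|_*\lesssim(\varepsilon+o(1))\|Q\|_*+\mathcal R.$$
For small $\varepsilon$ and $h$, the first term on the right is absorbed. Hence $\|Q\|_*\lesssim\mathcal R$, and the claim follows. ∎

### H. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Lemma 4 gives (16). It also gives $\|\det\Xi^{-1}\|_\infty\le G^m$, where $G$ now denotes a constant multiple of $\varepsilon/\Delta_d$.

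Fix $s_0\in(0,1]$ with $\hat\omega(s_0)\ne0$. By (18) and (19),
$$|\tilde\Pi(1-hs_0)|\ge|\Pi(1-hs_0)|\gtrsim G^{-m}.\tag{21}$$
Since $\|\Pi\|_\infty\le(1+|\bar K|)^m$, Lemma 5 proves (9).

Let $\chi_p=\det(I-\lambda A_p)$, and consider the closed-loop polynomial
$$\chi:=\chi_p\det\Xi=\det\begin{bmatrix}I-\lambda A_p&-\lambda B_p\\-bC_p&a\end{bmatrix}.$$
Its degree is at most $mL+n$. The last $m$ rows equal $[a\ b\ c]$ times a constant matrix. By Laplace expansion and the Cauchy–Binet formula, $\chi$ is a polynomial combination of the components of $\Pi$.

Hence $(1-\lambda)^j$ divides $\chi$. It also divides $\chi_p=\chi\det\Xi^{-1}$, so $j\le n$. By (18),
$$(1-\lambda)^j\chi_p\,\tilde\Pi=\chi\,\omega.$$

Bernstein's inequality shows that $|\tilde\Pi|\ge\|\tilde\Pi\|_\infty/2$ on an arc of length $1/(mL)$. The polynomial $(1-\lambda)^j\chi_p$ has at most $2n$ roots, and its leading coefficient tends to one in modulus. Some point of the arc is at distance $\gtrsim1/L$ from all these roots. Evaluating there, and then using Lemma 5 with (20) and (21), we get
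$$\|\chi\|_\infty\gtrsim L^{-2n}\|\tilde\Pi\|_\infty\gtrsim L^{-2n-p}h^{-p}\max\{G^{-m},\Delta_K^m\}.$$

Put $g=G^m\chi$, $\gamma_d=\log G$, and $\gamma_K=\log(1/\Delta_K)\ge0$. Define $X$ by $\|g\|_\infty=\sinh X$. Since $X\ge\log\|g\|_\infty$,
$$X/m\ge\kappa\Lambda+\max\{0,\gamma_d-\gamma_K\}-O(\log(2L)).\tag{22}$$

Almost everywhere on the circle, $1\le G^m|\det\Xi|$, and therefore
$$1+|g|^2\le G^{2m}|\det\Xi|^2(1+|\chi_p|^2).$$
Now (17), Lemma 3, and (10) give
$$m\gamma_d+O(1)\ge\Psi_{mL+n+1}(X)\ge m\Psi_L(X/m)-O(1).$$

Bound the convex function $\Psi_L$ from below by its tangent at $\kappa\Lambda$. With (22) and (12), this yields
$$\gamma_d\ge\Psi+\tau\max\{0,\gamma_d-\gamma_K\}-O(\log(2+\Psi)).$$
This proves (7). Since $\tau\le1-\tau$ and $\gamma_K\ge0$, it also gives
$$(1-\tau)(\gamma_d+\gamma_K)\ge(1-\tau)\gamma_d+\tau\gamma_K\ge\Psi-O(\log(2+\Psi)).$$
By Lemma 4, $\log(\varepsilon T)\ge\gamma_d+\gamma_K-O(1)$, and (8) follows. ∎

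*Proof of Corollary 2.* If $hL>1$, the claim follows from $\Delta_d\lesssim\varepsilon$. Suppose $hL\le1$.

In [3], the block multiplying past inputs is $K_u=CA^LV_L^+$, where $V_L$ has block rows $C,CA,\dots,CA^{L-1}$. Among the solutions of $K_uV_L=CA^L$, this one has rows of least Euclidean norm. The Cayley–Hamilton theorem provides a solution with at most $p$ nonzero blocks, all of size $O(1)$. Hence $|K_u|\lesssim\sqrt L$.

The block multiplying past outputs is $[CA^{L-1}B\ \cdots\ CB]-K_u\mathcal T$, where $\mathcal T$ is the lower block-triangular Toeplitz matrix of $D,CB,\dots,CA^{L-2}B$. Since $|CA^iB|\lesssim h$ for $i\le L$, this block has norm $O(\sqrt L)$. The same argument applies to past references, and the remaining blocks are $D$ and $F$.

Rounding at most doubles the modulus of an entry. Thus $|\bar K|\lesssim\sqrt L$, and (9) completes the proof. ∎

### I. Proof of Theorem 3

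The hypotheses imply (16), so Appendix G applies. Let $\mathcal M(Z)=\exp\langle\log|Z|\rangle$ be the Mahler measure. By (17) and (18), all components of $\Pi$ and $\tilde\Pi$ have Mahler measure $O(1)$.

A polynomial of degree $d$ satisfies $\|Z\|_\infty\le2^d\mathcal M(Z)$. Lemma 5 and (20) therefore give $\Delta_K^m\lesssim(hL)^p2^{mL}$, which is the first claim.

For the second claim, choose a nonconstant ratio $\hat\omega_i/\hat\omega_0$. Fix a closed interval in $(0,1)$ on which $\hat\omega_0$ does not vanish and at whose endpoints the ratio takes different values. Fix a rational number $n_1/n_0$ strictly between these values.

By (19) and the intermediate value theorem, the real function $\Pi_i/\Pi_0=\omega_i/\omega_0$ is nonconstant and equals $n_1/n_0$ at some $\alpha\in(1-h,1)$. Hence $\alpha$ is a root of the nonzero integer polynomial
$$\Delta_K^{-m}(n_0\Pi_i-n_1\Pi_0).$$
By (17) and (18), its Mahler measure is $O(\Delta_K^{-m})$. The minimal polynomial of $\alpha$ over $\mathbb Z$ therefore has degree at most $mL$ and Mahler measure $\mathcal M\lesssim\Delta_K^{-m}$.

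For $N\ge2$, consider the Vandermonde polynomial
$$W(\lambda)=\det(\lambda^{il})_{0\le i,l<N}=\prod_{i<l}(\lambda^l-\lambda^i).$$
Its degree is at most $N^2(N-1)/2$, and $0<|W(\alpha)|\le(Nh)^{N(N-1)/2}$. Hadamard's inequality and the maximum principle give $|W(\lambda)|\le N^{N/2}\max\{1,|\lambda|\}^{\deg W}$ for all complex $\lambda$.

The resultant of $W$ and the minimal polynomial is a nonzero integer. Consequently,
$$1\le(Nh)^{N(N-1)/2}\,N^{mLN/2}\,\mathcal M^{N^2(N-1)/2},$$
that is,
$$\Lambda\le\log N+\frac{mL\log N}{N-1}+N\log\mathcal M.\tag{23}$$

If $L\ge\Lambda^2$, the second claim is trivial. Otherwise, take $N=\lceil N_0(1+L\log(2L)/\Lambda)\rceil$ with a constant $N_0\ge2$. Then $\log N\le\log(2N_0)+2\log(2L)$. For large $N_0$, the second term of (23) is at most $\Lambda/4$. For small $h$, so is the first. Thus $\log\mathcal M\ge\Lambda/(2N)$, which proves the claim. ∎

## References

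[1] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," *Proc. IEEE CDC*, pp. 6836–6843, 2015.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo, and G. J. Pappas, "Encrypted control for networked systems: An illustrative introduction and current challenges," *IEEE Control Syst. Mag.*, vol. 41, no. 3, pp. 58–78, 2021.

[3] K. Teranishi, T. Sadamoto, and K. Kogiso, "Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption," *IEEE Trans. Control Netw. Syst.*, doi:10.1109/TCNS.2023.3280460; arXiv:2109.10718.

[4] J. Lee, D. Lee, J. Kim, and H. Shim, "Encrypted dynamic control exploiting limited number of multiplications and a method using RLWE-based cryptosystem," arXiv:2307.03451.

[5] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, vol. 68, no. 2, pp. 660–672, 2023.

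[6] J. Kim, "Further methods for encrypted linear dynamic controllers utilizing re-encryption," arXiv:2307.16445.

[7] J. Lee, D. Lee, S. Lee, J. Kim, and H. Shim, "Conversion of controllers to have integer state matrix for encrypted control: Non-minimal order approach," *Proc. IEEE CDC*, pp. 5091–5096, 2023.

[8] J. Lee, D. Lee, and J. Kim, "Stabilization by controllers having integer coefficients," arXiv:2505.00481.

[9] S. Schlor and F. Allgöwer, "Comparison and performance analysis of dynamic encrypted control approaches," arXiv:2510.17333.

[10] C. Tsai and A. T. Fam, "Low roundoff noise augmented IIR filters," IEEE conference paper, 1992.

[11] K. Chang and W. G. Bliss, "Finite word-length effects of pipelined recursive digital filters," *IEEE Trans. Signal Process.*, vol. 42, no. 8, 1994.

[12] P. Deift, C. S. Güntürk, and F. Krahmer, "An optimal family of exponentially accurate one-bit sigma-delta quantization schemes," arXiv:1001.5079.

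[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

[14] T. Tao and C. Thiele, "Nonlinear Fourier analysis," arXiv:1201.5129.

[15] M. Mignotte and M. Waldschmidt, "On algebraic numbers of small height: Linear forms in one logarithm," *J. Number Theory*, vol. 47, pp. 43–62, 1994.

[16] F. Amoroso, "Algebraic numbers close to 1: Results and methods," *Contemp. Math.*, vol. 210, 1998.

[17] T. Kailath, *Linear Systems*. Prentice-Hall, 1980, ch. 6.

[18] M. N. Spijker, "On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem," *BIT*, vol. 31, pp. 551–555, 1991.

[19] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970, ch. 3.
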